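\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Inf}{\mathrm{inf}}
\newcommand{\sur}{\mathrm{sur}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Cascade Resistance and the Security of Networks\\ with Random Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Pan \cite{LP18} asked for a measure of the security of a graph against cascading failures caused by intentional attacks. We give such a measure, with proof, for the random threshold model. Here the vertices of an undirected graph have independent uniform thresholds, and the attacker sees all of them before attacking. We define the {\it cascade resistance} $\mathcal{C}(G)$ by running random walks until they close a loop. We show that for every graph, the least total reduction of thresholds that infects all the vertices has expectation between $\mathcal{C}(G)/4$ and $\mathcal{C}(G)$.

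For partial failures we prove a {\it halving law}. On every graph, the best $k$ seeds leave in expectation at least half as many survivors, less $\varepsilon n$, as a greedy attacker who sees only the failed vertices and uses $O(k^3/\varepsilon^7)$ seeds on average. On regular graphs, $O(k/\varepsilon^2)$ random failures can replace the greedy attacker. We also show that a network of polylogarithmic average degree withstands all attacks of polylogarithmic size if and only if it withstands those on its highest-degree vertices. A security index near $1$ is neither necessary nor sufficient for this. For vertex-transitive graphs, the Laplacian spectrum determines, up to a constant factor, the number of seeds needed to infect a fixed expected fraction in $(1/2,1)$. Finally, we construct regular graphs in which each fixed seed infects at most $\sqrt n+1$ vertices on average, while with high probability some seed infects $\Omega(n/\log^{10}n)$.
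\end{abstract}

\section{Introduction}

In a threshold model of cascading failure, a vertex fails as soon as enough of its neighbors have failed \cite{M00,W02,KKT03}. The first failures may be random errors, or they may be chosen by an attacker. It is known from the study of vertex removal that networks can respond very differently to the two \cite{AJB00}.

Li and Pan \cite{LP18} raised the problem of measuring the security of a graph against cascades started by an attacker. Building on structure entropy \cite{LP16}, they studied the resistance and the security index of a graph as candidates. The evidence linking these quantities to cascades is experimental. The rigorous security theorems quoted there concern one generator of networks, the security model \cite{LPZ13}.

The difficulty lies in the order of the quantifiers. In those theorems the thresholds are drawn at random, and then {\it every} small seed set must fail to start a large cascade. So the attacker may choose the seeds after seeing the thresholds.

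Two neighboring problems are well understood. The first has seeds fixed in advance. Kempe, Kleinberg and Tardos \cite{KKT03} described the law of the cascade by random pointers, and Demaine et al.\ \cite{D14} extended the model to partial reductions of thresholds. In an undirected graph, a fixed seed of degree $d$ infects at most $d+1$ vertices on average \cite{STY20}. The pointer description does not give the joint law of the cascades of different seed sets, so it does not describe the best attack. The second problem has arbitrary known thresholds. Then the cheapest attack cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms, whether it consists of seeds \cite{C09} or of reductions of thresholds \cite{CGRV15}.

We treat thresholds that are uniformly random and known to the attacker, on an arbitrary undirected graph. There are two main results.
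\begin{enumerate}
\item[(1)] The expected cost of the cheapest reduction of thresholds that infects the whole graph is given, within a factor of $4$, by an explicit random walk quantity. A simple algorithm achieves this factor in expectation.
\item[(2)] Knowledge of the thresholds can at most halve the expected number of survivors, up to a small additive error. The comparison is with an attacker who lacks this knowledge and has a larger budget. The budget grows by a constant factor if cost and damage are measured by volume, and polynomially if they are measured by the number of vertices.
\end{enumerate}
We know of no earlier comparison of this kind for general graphs. For sparse graphs we remove the factor of one half, and so characterize the secure networks. Whether secure dense networks have a similar characterization remains open.

The main proofs use the energy function of a symmetric threshold network. This is a classical tool \cite{GO80}, and a related count of boundary edges gives Morris's bound of $1/2$ on the contagion threshold \cite{M00}. Our observation is that after random failures have run their course, the energy of the surviving graph is symmetric in law under complementation. Its optimizer therefore contains each survivor with probability exactly $1/2$, and no cheap attack can infect much of this optimizer.

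The paper is arranged as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:res} defines cascade resistance and proves (1), and Section \ref{sec:half} proves (2). Section \ref{sec:sparse} treats sparse networks and the security index. Section \ref{sec:eig} relates attacks on vertex-transitive graphs to the eigenvalues of the Laplacian. Section \ref{sec:one} constructs graphs in which one well chosen seed infects $\Omega(n/\log^{10}n)$ vertices. Section \ref{sec:con} lists open questions.

\section{Cascading Failures with Random Thresholds}\label{sec:model}

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices, $m$ edges and no isolated vertex. It need not be connected. We write $d_v$ for the degree of $v$, $d_A(v)$ for the number of its neighbors in $A$, and $e(A)$ for the number of edges inside $A$. For a vector $x$, let $x(A)=\sum_{v\in A}x_v$. The volume of $A$ is $\vol(A)=\sum_{v\in A}d_v$, and $\vol(G)=2m$.

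\subsection{Thresholds and attacks}

\begin{definition} (Random threshold model)
Each vertex $v$ independently draws a threshold $t_v$ uniformly from $(0,d_v]$. An {\em attack} is a vector $x\in[0,\infty)^V$, and its {\em cost} is $x(V)$. Initially all vertices are healthy. One at a time, any healthy vertex $v$ with at least $t_v-x_v$ infected neighbors becomes infected. The final infected set is $\Inf(x)$, and the set of {\em survivors} is $\sur(x)=V\setminus\Inf(x)$.
\end{definition}

The final set does not depend on the order of the infections. A {\it seed set} $S$ is the attack with $x_v=d_v$ on $S$ and $x_v=0$ elsewhere. We then write $\Inf(S)$ and $\sur(S)$. For seed sets only $r_v=\lceil t_v\rceil$ matters. It is uniform on $\{1,\dots,d_v\}$, so we recover the model of \cite{LPZ13,LP18}. The {\it influence} of $v$ is $\sigma(v)=\E|\Inf(\{v\})|$.

\begin{definition} (Random threshold security, \cite{LPZ13})
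A sequence of graphs is {\em secure} if for every constant $c$,
$$\frac1n\max_{|S|\le\log^cn}|\Inf(S)|\to0\quad\text{in probability.}$$
\end{definition}

An attack that may depend on all the thresholds is called {\it strategic}.

\subsection{Orbits}

\begin{definition} (Orbit)
Let each vertex $v$ independently choose a uniformly random neighbor $p(v)$, its {\em pointer}. The {\em orbit} of $v$ is $O_v=\{v,p(v),p(p(v)),\dots\}$.
\end{definition}

Thus $O_v$ is distributed as the range of a random walk from $v$, stopped when it first repeats a vertex.

The cascade from a fixed seed set $S$ can be explored edge by edge. Start with $S$ infected. A {\it test of $v$} picks an untested edge from an infected vertex to a healthy vertex $v$, and it infects $v$ if it is the $r_v$-th test of $v$. The edge may be picked by any rule based on the history $\mathcal F$ of the earlier tests. Put
$$X=\sum_{v\text{ infected}}\big(1+\text{the number of untested edges at }v\big).$$
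Part (1) below is the argument of \cite{KKT03}, and the bound on $\sigma$ in part (2) is in \cite{STY20}.

\begin{lemma}\label{lem:explore} (Exploration lemma)
\begin{enumerate}
\item[(1)] Fix $S\subseteq W_0\subseteq W_1\subseteq\cdots\subseteq V$. Let $A_i$ be the set infected by $S$ when only vertices of $W_i$ may be infected. Let $A_i'$ be the set of vertices from which the pointers lead to $S$ inside $W_i$. Then $(A_i)_i$ and $(A_i')_i$ have the same law. In particular, $\sur(S)$ has the law of $\{v:O_v\cap S=\emptyset\}$.
\item[(2)] At every stage of the exploration,
\begin{equation}\label{eq:mart}
X=|S|+\vol(S)+\E\Big[\sum_{v\notin S}(d_v+1-2r_v)\,\Big|\,\mathcal F\Big].
\end{equation}
So $X$ is a martingale that bounds the number of infected vertices, and $\sigma(v)\le d_v+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a healthy vertex $v$ has had $j$ tests. Given $\mathcal F$, the number $r_v$ is uniform on $\{j+1,\dots,d_v\}$, so the next test infects $v$ with probability $1/(d_v-j)$. The probability is the same if we instead let a test from $u$ infect $v$ exactly when $p(v)=u$. Exhaust the tests inside $W_0$, then those inside $W_1$, and so on. This produces $(A_i)$ under the first rule and $(A_i')$ under the second, which proves (1).

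Initially $X=|S|+\vol(S)$. Each test lowers $X$ by $1$, and the infection of $v$ adds $1+d_v-r_v$. So the tests of an infected vertex $v\notin S$ have contributed $d_v+1-2r_v$ in all. The $j$ tests of a healthy vertex have contributed $-j$, which equals $\E[d_v+1-2r_v\mid r_v>j]$. This proves (2).
\end{proof}

\subsection{Cores and kernels}

Put $a_v=d_v-t_v$, which is uniform on $[0,d_v)$. Under an attack $x$, a vertex $v$ can be infected once it has at most $a_v+x_v$ healthy neighbors.

\begin{definition} (Core)
For $z\in[0,1]^V$, the {\em core} $U(z)$ is the largest set $U$ with $z_vd_U(v)>a_v$ for all $v\in U$.
\end{definition}

The core is obtained by deleting violating vertices one at a time, in any order. If $z$ is $0$ on $S$ and $1$ elsewhere, then $U(z)=\sur(S)$. A number $z$ will stand for the constant vector.

\begin{lemma}\label{lem:core} (Core lemma) Fix $z\in[0,1]^V$.
\begin{enumerate}
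\item[(1)] For every $A\subseteq V$, $\Pr[A\subseteq U(z)]=\E\prod_{u\in O_A}z_u$, where $O_A=\bigcup_{v\in A}O_v$.
\item[(2)] Given $U(z)=U$, the variables $a_v$ with $v\in U$ are independent, and $a_v$ is uniform on $[0,z_vd_U(v))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $v$ marked if $a_v\ge z_vd_v$. This has probability $1-z_v$. For an unmarked vertex, $a_v/z_v$ is uniform on $[0,d_v)$. Hence $U(z)$ has the law of the set of survivors when the marked vertices are the seeds. Lemma \ref{lem:explore}(1) now gives (1).

The event $U(z)=U$ is the intersection of two events. The first is that the vertices outside $U$ can be deleted one at a time while $U$ is kept, and it depends only on the $a_v$ with $v\notin U$. The second is that $a_v<z_vd_U(v)$ for all $v\in U$. This gives (2).
\end{proof}

We will often use the following case of (2). Given $\sur(S)=U$, the graph $G[U]$ with the same numbers $a_v$ is again an instance of the random threshold model. The survivors of $S'\cap U$ in this instance are the survivors of $S\cup S'$ in $G$.

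\begin{definition} (Kernel)
For $z\in(0,1]^V$, put $b_v=a_v/z_v$ and $f_b(A)=e(A)-b(A)$. The {\em kernel} $K(z)$ is the largest set $A\subseteq V$ that maximizes $f_b(A)$.
\end{definition}

Since $f_b$ is supermodular, a union of maximizers is a maximizer, so the kernel is well defined.

\begin{lemma}\label{lem:kernel} (Kernel lemma) Fix $z\in(0,1]^V$, and write $K=K(z)$ and $U=U(z)$.
\begin{enumerate}
\item[(1)] Almost surely $K\subseteq U$. Given $U$, each vertex of $U$ lies in $K$ with probability $1/2$, and each pair of vertices of $U$ lies in $K$ with probability at least $1/4$.
\item[(2)] For every attack $x$, the set $D=K\cap\Inf(x)$ satisfies
$$\sum_{v\in D}\Big(\frac1{z_v}-1\Big)a_v\le x(D).$$
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the maximizer is almost surely unique. Removing $v$ from $K$ then strictly lowers $f_b$, so $z_vd_K(v)>a_v$ for all $v\in K$. Hence $K\subseteq U$, and $K$ is also the maximizer among the subsets of $U$.

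Condition on $U$ and put $y_v=d_U(v)/2-b_v$. By Lemma \ref{lem:core}(2), the $y_v$ with $v\in U$ are independent and symmetric about $0$. For $A\subseteq U$,
$$f_b(A)=y(A)-\tfrac12|E(A,U\setminus A)|.$$
Replacing $y$ by $-y$ and $A$ by $U\setminus A$ changes this expression by $-y(U)$, which does not depend on $A$. So $K$ and $U\setminus K$ have the same conditional law. This gives the probability $1/2$.

Next let $b\le b'$ have largest maximizers $K$ and $K'$ among the subsets of $U$. Then
$$f_b(K\cup K')-f_b(K)\ge f_b(K')-f_b(K\cap K')\ge f_{b'}(K')-f_{b'}(K\cap K')\ge0,$$
so $K'\subseteq K$. The events $u\in K$ and $v\in K$ are therefore decreasing in $b$, and Harris's inequality (Appendix A) gives the bound $1/4$.

For (2), charge each edge of $G[K]$ that meets $D$ to its endpoint infected first. When $v$ is infected it has at most $a_v+x_v$ healthy neighbors. Hence $e(K)-e(K\setminus D)\le a(D)+x(D)$. On the other hand, $f_b(K)\ge f_b(K\setminus D)$ says that $e(K)-e(K\setminus D)\ge b(D)$. The lemma follows.
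\end{proof}

\section{Cascade Resistance of Networks}\label{sec:res}

\begin{definition} (Cascade resistance of a graph)
The {\em cascade resistance} of $G$ is
$$\mathcal C(G)=\sum_{\{u,v\}\in E}\E\,\frac1{1+|O_u\cup O_v|}.$$
\end{definition}

An edge contributes much when the walks from its two ends soon close a loop. For example, orbits in the complete graph have size of order $\sqrt n$, and $\mathcal C(K_n)=\Theta(n^{3/2})$. The definition involves neither thresholds nor attacks. We compare it with the random variable
$$\cost(G)=\min\{x(V):\Inf(x)=V\},$$
the cost of the cheapest strategic attack that infects every vertex.

\begin{theorem}\label{thm:res} (Cascade resistance law)
For every graph $G$,
$$\tfrac14\,\mathcal C(G)\le\E[\cost(G)]\le\mathcal C(G).$$
Given the thresholds, one can find with polynomially many arithmetic operations an attack that infects $V$ and has expected cost $\mathcal C(G)$.
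\end{theorem}

\begin{proof}
By Lemma \ref{lem:core}(1),
\begin{equation}\label{eq:int}
\int_0^1\E[e(U(z))]\,dz=\sum_{\{u,v\}\in E}\E\int_0^1z^{|O_u\cup O_v|}\,dz=\mathcal C(G).
\end{equation}

For the upper bound, start with $W=V$ and $z=1$, and repeat the following until $W$ is empty.
\begin{enumerate}
\item[(i)] If some $v\in W$ has $zd_W(v)\le a_v$, set $\zeta_v=z$ and $x_v=(1-z)d_W(v)$, and delete $v$ from $W$.
\item[(ii)] Otherwise lower $z$ to $\max_{v\in W}a_v/d_W(v)$.
\end{enumerate}
At the deletion of $v$ we have $d_W(v)\le a_v+x_v$. So $x$ infects all the vertices in the order of deletion. Each edge is paid for at its endpoint deleted first, and $U(z)=\{v:\zeta_v<z\}$ for $z\in[0,1]$. Therefore
$$x(V)=\sum_{\{u,v\}\in E}\big(1-\max\{\zeta_u,\zeta_v\}\big)=\int_0^1e(U(z))\,dz.$$
By (\ref{eq:int}), the expected cost is $\mathcal C(G)$.

For the lower bound, let $x$ be any attack that infects $V$, and let $A\subseteq V$. Charging each edge inside $A$ to its endpoint infected first gives $e(A)\le a(A)+x(A)$. Hence $\cost(G)\ge F(1)$, where
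$$F(z)=\max_{A\subseteq V}\big(z\,e(A)-a(A)\big).$$
The function $F$ is continuous and piecewise linear, with $F(0)=0$. For $z>0$ the maximum is attained at $K(z)$, so $F'(z)=e(K(z))$ except at finitely many points. By Lemma \ref{lem:kernel}(1) and (\ref{eq:int}),
$$\E[\cost(G)]\ge\int_0^1\E[e(K(z))]\,dz\ge\frac14\int_0^1\E[e(U(z))]\,dz=\frac14\,\mathcal C(G).\qedhere$$
\end{proof}

The upper bound is attained by a single edge, where both sides equal $1/3$.

\section{The Halving Law of Networks}\label{sec:half}

We now turn to attacks that infect only part of the graph.

\subsection{Attacks of bounded cost}

\begin{definition} (Survival function)
For $s\in(0,1)$, let
$$\rho(s)=\sum_{v\in V}\frac{d_v}{2m}\,\E\big[(1-s)^{|O_v|}\big].$$
\end{definition}

Suppose that each vertex becomes a seed independently with probability $s$. These random errors have expected cost $s\,\vol(G)$, and by Lemma \ref{lem:explore}(1) their survivors have expected volume $\rho(s)\vol(G)$.

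\begin{theorem}\label{thm:halfvol} (Halving law for attacks of bounded cost)
For every graph $G$, every $s\in(0,1)$ and every $\varepsilon>0$,
$$\E\min\big\{\vol(\sur(x)):x(V)\le\varepsilon^2s\,\vol(G)\big\}\ge\Big(\frac{\rho(s)}2-2\varepsilon\Big)\vol(G).$$
\end{theorem}

\begin{proof}
Put $\alpha_v=a_v/d_v$, which is uniform on $[0,1)$. For $y,g>0$,
\begin{equation}\label{eq:plus}
\E(y-g\alpha_v)_+\le\frac{y^2}{2g}.
\end{equation}
Let $K=K(1-s)$. By Lemmas \ref{lem:core}(1) and \ref{lem:kernel}(1), $\E\,\vol(K)=\rho(s)\vol(G)/2$. For an attack $x$ within the budget, let $D=K\cap\Inf(x)$. Lemma \ref{lem:kernel}(2) gives $s\,a(D)\le x(V)$, so $a(D)\le\varepsilon^2\vol(G)$. Hence
$$\varepsilon\,\vol(D)=a(D)+\sum_{v\in D}d_v(\varepsilon-\alpha_v)\le\varepsilon^2\vol(G)+\sum_{v\in V}d_v(\varepsilon-\alpha_v)_+.$$
The right side does not depend on $x$, and by (\ref{eq:plus}) its mean is at most $\frac32\varepsilon^2\vol(G)$. Since $K\setminus D$ survives, the theorem follows.
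\end{proof}

For a regular graph and $k<\varepsilon^2n$, take $s=k/(\varepsilon^2n)$. Then $k$ strategic seeds leave, in expectation, at least half as many survivors as random errors with $k/\varepsilon^2$ expected seeds, less $2\varepsilon n$.

\subsection{Attacks of bounded size}

In an irregular graph a few seeds may have a large volume, and random errors are the wrong comparison, as the star shows. We compare instead with an attacker who sees which vertices have failed, but never sees a threshold.

\begin{definition} (Greedy attack)
Let $\lambda>0$, and let $H$ be the subgraph induced by the current survivors. While some vertex has influence greater than $\lambda$ in the graph $H$, the {\em $\lambda$-greedy attack} adds such a vertex as a seed and lets the cascade finish. Its final seed set is denoted by $\Gamma$.
\end{definition}

\begin{theorem}\label{thm:halfsize} (Halving law for attacks of bounded size)
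Let $G$ be any graph, $k\ge1$ and $\varepsilon\in(0,1)$, and put $\lambda=\varepsilon^7n/(4k^3)$. Then the $\lambda$-greedy attack satisfies $\E|\Gamma|\le4k^3/\varepsilon^7$, and
$$\E\min_{|S|\le k}|\sur(S)|\ge\frac12\,\E|\sur(\Gamma)|-4\varepsilon n.$$
\end{theorem}

\begin{proof}
By repeated use of Lemma \ref{lem:core}(2), given the history of the greedy attack, $H$ is an instance of the random threshold model. Each step therefore infects more than $\lambda$ new vertices in conditional expectation. At most $n$ vertices are ever infected, so $\E|\Gamma|\le n/\lambda$.

Condition on the whole history, and let $H$ be the final graph. The survivors of $S\cap V(H)$ in $H$ also survive $S$ in $G$. So it suffices to prove that in $H$,
\begin{equation}\label{eq:goal}
\E\min_{|S|\le k}|\sur(S)|\ge\tfrac12|V(H)|-4\varepsilon n.
\end{equation}
From now on all notation except $n$ refers to $H$, in which every influence is at most $\lambda$. We may assume that $H$ is not empty. Then $\lambda\ge1$, and so $k\le\varepsilon n/4$.

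We first deal with the vertices of large degree. Start with $Y=\emptyset$. While some vertex has more than $\varepsilon^3n/k$ neighbors outside $Y$, add its neighborhood to $Y$. In the end $Y$ is a union of at most $k/\varepsilon^3$ neighborhoods. Define
$$g_v=\begin{cases}4k^2/\varepsilon^3&v\in Y,\\ \varepsilon&v\notin Y,\end{cases}\qquad z_v=\frac{d_v}{d_v+g_v},\qquad K=K(z).$$

Next we show that $K$ is large. By Lemma \ref{lem:explore}(1), $\sigma(u)=\sum_v\Pr[u\in O_v]$. The event $u\in O_v$ does not depend on $p(u)$. At most two vertices of an orbit point to a given vertex $h$, and if one does then $h$ is in the orbit. So for every $h$,
$$\sum_{u\sim h}\frac{\sigma(u)}{d_u}=\sum_v\E\,|\{u\in O_v:p(u)=h\}|\le2\sigma(h)\le2\lambda.$$
Also $\sigma(u)/d_u\le2$ by Lemma \ref{lem:explore}(2). By Lemma \ref{lem:core}(1) and a union bound,
$$\E|V(H)\setminus U(z)|\le\sum_u\frac{g_u}{d_u}\,\sigma(u)\le2\varepsilon n+\frac{4k^2}{\varepsilon^3}\cdot\frac k{\varepsilon^3}\cdot2\lambda=4\varepsilon n.$$
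Lemma \ref{lem:kernel}(1) now gives $\E|K|\ge\frac12|V(H)|-2\varepsilon n$.

Finally we show that no set $S$ of at most $k$ seeds infects much of $K$. Consider the attack $x_v=d_S(v)$. A vertex outside $S\cup\Inf(x)$ has fewer than $t_v$ neighbors in that set, so $\Inf(S)\subseteq S\cup\Inf(x)$. We have $x_v\le k$ for all $v$, and $x(V(H)\setminus Y)\le\varepsilon^3n$ by the choice of $Y$. Let $D=K\cap\Inf(x)$ and $\alpha_v=a_v/d_v$. Lemma \ref{lem:kernel}(2) reads $\sum_{v\in D}g_v\alpha_v\le x(D)$. Hence
$$\varepsilon^2|D|\le\sum_{v\in D}(\varepsilon^2+x_v-g_v\alpha_v)\le\varepsilon^3n+\sum_{v\notin Y}(\varepsilon^2-g_v\alpha_v)_++\sum_{v\in Y}(2k-g_v\alpha_v)_+.$$
The right side does not depend on $S$. By (\ref{eq:plus}), each term of its two sums has mean at most $\varepsilon^3/2$. Thus $\E\max_S|D|\le\frac32\varepsilon n$. Since $|\sur(S)|\ge|K|-|D|-k$, inequality (\ref{eq:goal}) follows.
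\end{proof}

In particular, suppose that polylogarithmically many strategic seeds leave $o(n)$ survivors in expectation. Taking $\varepsilon=1/\log n$, we see that the greedy attack does the same with a polylogarithmic expected number of seeds. The converse also holds: a strategic attacker can imitate the greedy one, and Markov's inequality bounds $|\Gamma|$. So on every sequence of graphs, the possibility of an almost total failure under a polylogarithmic attack does not depend on whether the thresholds are known.

\section{Security of Sparse Networks}\label{sec:sparse}

\subsection{Characterization of the secure sparse networks}

\begin{theorem}\label{thm:second} (Second moment law)
Let $n\ge3$ and fix $B\subseteq V$. With probability at least $1-\frac1{n-1}$, every $S\subseteq V$ satisfies
$$|\Inf(S)|\le|\Inf(B)|+4\Big(|S|\ln n\sum_{v\notin B}d_v^2\Big)^{1/2}.$$
\end{theorem}

\begin{proof}
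Put $Q=\sum_{v\notin B}d_v^2$. Condition on $\sur(B)$ and work in the graph it induces. This is an instance of the model whose squared degrees sum to at most $Q$. It suffices to bound the cascades in this instance by $4\sqrt{Q|S|\ln n}$.

Fix a set $S$ of $k\ge1$ seeds in it, and let $X$ be the final value in (\ref{eq:mart}). The variables $d_v+1-2r_v$ are independent, have mean $0$, and are at most $d_v$ in absolute value. By Lemma A.2,
$$\Pr\big[X>k+\vol(S)+2\sqrt{Qk\ln n}\big]\le n^{-2k}.$$
Now $|\Inf(S)|\le X$, and $k\le\vol(S)\le\sqrt{Qk}$ by the Cauchy--Schwarz inequality. A union bound over all $S$ gives failure probability at most $\sum_{k\ge1}n^{-k}=1/(n-1)$.
\end{proof}

Taking $B=\emptyset$, every sequence of graphs with $\sum_vd_v^2\le n^2/\log^{\omega(1)}n$ is secure. This covers all graphs of maximum degree $n^{1/2-\Omega(1)}$. It also covers all graphs of polylogarithmic average degree and maximum degree $n^{1-\Omega(1)}$. No community structure is needed.

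\begin{theorem}\label{thm:sparse} (Characterization theorem of secure sparse networks)
Consider a sequence of graphs with $m\le n\log^{O(1)}n$. Let $B_c$ be a set of $\lfloor\log^cn\rfloor$ vertices of highest degree. The sequence is secure if and only if for every constant $c>0$,
$$\sum_{v\in V}\Pr[O_v\cap B_c\ne\emptyset]=o(n).$$
\end{theorem}

\begin{proof}
The sum equals $\E|\Inf(B_c)|$, so the condition is necessary. Conversely, vertices outside $B_c$ have degree at most $2m/|B_c|$, so their squared degrees sum to at most $4m^2/|B_c|$. By Theorem \ref{thm:second}, with high probability every $S$ has
$$|\Inf(S)|\le|\Inf(B_c)|+8m\sqrt{|S|\ln n/|B_c|}.$$
Given a polylogarithmic bound on $|S|$, the last term is $o(n)$ for a large enough constant $c$. The first term is $o(n)$ in probability by Markov's inequality.
\end{proof}

\subsection{Security and the security index}

We recall from \cite{LP18} that the resistance and the security index of a connected graph are
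$$\mathcal R(G)=\max_{\mathcal P}\sum_{A\in\mathcal P}\frac{e(A)}m\log_2\frac{2m}{\vol(A)},\qquad\theta(G)=\frac{\mathcal R(G)}{\mathcal H^1(G)}.$$
Here $\mathcal P$ ranges over the partitions of $V$, and $\mathcal H^1(G)\le\log_2n$ is the entropy of the distribution $(d_v/2m)_v$.

\begin{theorem} (Independence of security and the security index) In the random threshold model:
\begin{enumerate}
\item[(1)] For every $\varepsilon>0$ there is a secure sequence of connected graphs of bounded degree with $\theta(G)\le\varepsilon+o(1)$.
\item[(2)] There are connected graphs of average degree $O(\log n)$ with $\theta(G)=1-o(1)$, in which a fixed set of at most $\log_2n$ seeds infects $(1-o(1))n$ vertices with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), take regular expanders of constant degree whose random walk has second eigenvalue at most $\varepsilon$ \cite{LPS88}. They are secure by Theorem \ref{thm:second}. A set $A$ of $qn$ vertices has $e(A)/m\le q(q+\varepsilon)$. Since $q\log_2(1/q)\le1$, we get $\mathcal R(G)\le1+\varepsilon\log_2n$, while $\mathcal H^1(G)=\log_2n$.

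For (2), take $2^L$ disjoint cliques of size $L$, and $h=\lceil L^{2/3}\rceil$ hubs joined to all the clique vertices. The cliques contain a fraction $1-o(1)$ of the edges. So $\mathcal R(G)\ge(1-o(1))L=(1-o(1))\log_2n$. Let $t=\lceil L^{2/5}\rceil$. The orbit of a clique vertex misses the hubs only if the walk repeats a vertex or avoids the hubs during its first $t$ steps. This has probability at most $t^2/L+(1-h/(2L))^t=o(1)$. By Lemma \ref{lem:explore}(1), seeding the hubs leaves $o(n)$ survivors in expectation.
\end{proof}

\section{Eigenvalues of the Laplacian of Vertex-Transitive Networks}\label{sec:eig}

Li and Pan \cite{LP18} also asked how the eigenvalues of the Laplacian are related to security. We give an answer for vertex-transitive graphs. Let $P$ be the transition matrix of the random walk, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $I-P$. Put
$$p_i=\frac1n\sum_{j=1}^n(1-\lambda_j)^i,\qquad h(t)=t\sum_{i=1}^tp_i,\qquad\tau=\min\{t:h(t)\ge1\}.$$

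\begin{theorem} (Algebraic characterization theorem)
Fix $\beta\in(1/2,1)$. For a vertex-transitive graph, the least $k$ with $\E\max_{|S|\le k}|\Inf(S)|\ge\beta n$ is $\Theta(n/\tau)$. The constants depend only on $\beta$.
\end{theorem}

\begin{proof}
By transitivity $p_i=P^i(v,v)$ for every $v$. In particular $p_1=0$ and $\tau\ge2$. Let $w_0=v,w_1,\dots$ be a random walk. We first show that
\begin{equation}\label{eq:orbit}
\Pr[|O_v|\le t]\le2t/\tau\quad\text{for all }t\ge0,\qquad\E|O_v|=O(\tau).
\end{equation}
For an integer $t<\tau$, a union bound over pairs of times gives $\Pr[|O_v|\le t]\le h(t)\le t\,h(\tau-1)/(\tau-1)\le2t/\tau$. The first claim follows.

For the second, let $N$ count the intervals $[\alpha,\omega]$ with $0\le\alpha<\tau$, $1\le\omega-\alpha\le\tau$ and $w_\alpha=w_\omega$. Then $\E N=h\ge1$, where $h=h(\tau)$. Put $W=\sum_{u=0}^\tau(u+1)p_u$, so that $W\le3h$. We split $\E N^2$ by the relative position of the two intervals.
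\begin{enumerate}
\item[(i)] Intervals with disjoint interiors give independent events, and contribute at most $h^2$.
\item[(ii)] Nested intervals form consecutive segments of lengths $i,j,l$ with $j\ge1$, and have probability $p_jp_{i+l}$. They contribute $O(hW)$.
\item[(iii)] Crossing intervals form segments of lengths $i,j,l\ge1$, and have probability $\sum_yP^i(v,y)P^j(v,y)P^l(v,y)$. Let $g$ be the largest length and $u$ the sum of the other two, so that $g,u\le\tau$. By the Cauchy--Schwarz inequality, every entry of $P^g$ is at most $p_{2\lfloor g/2\rfloor}$. So the probability is at most $p_up_{2\lfloor g/2\rfloor}$, and the terms with $g\ge2$ contribute $O(hW)$. The terms with $g=1$ contribute $O(\tau p_2)=O(h)$.
\end{enumerate}
Thus $\E N^2=O(h^2)$. By Lemma A.3, any $2\tau$ consecutive steps repeat a vertex with probability $\Omega(1)$. The Markov property gives $\E|O_v|=O(\tau)$.

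For the upper bound on $k$, put $\delta=(1-\beta)/4$ and draw $k=\lceil\frac n{\delta\tau}\ln\frac1\delta\rceil$ independent uniform seeds. By (\ref{eq:orbit}), a vertex survives with probability at most $2\delta+e^{-k\delta\tau/n}\le3\delta$. Also $\tau\le2n$, by (\ref{eq:orbit}) with $t=n$. So $k=O(n/\tau)$ seeds suffice.

For the lower bound, put $\gamma=\beta-\frac12$, $\varepsilon=\gamma/4$ and $s=\gamma/(2\E|O_v|)$. Then $\rho(s)\ge1-\gamma/2$. By Theorem \ref{thm:halfvol}, a strategic attack with at most $\varepsilon^2sn$ seeds leaves at least $(\frac12-\frac34\gamma)n>(1-\beta)n$ survivors in expectation. Hence $k>\varepsilon^2sn=\Omega(n/\tau)$.
\end{proof}

\section{Large Cascades from a Single Seed}\label{sec:one}

The halving law says nothing about cascades that infect less than half of the graph. In that range, knowledge of the thresholds can be very valuable.

\begin{theorem}\label{thm:one} (Single seed theorem)
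For infinitely many $n$ there is a $d$-regular graph with $d\le\sqrt n$, having $O(\log^7n)$ components, in which with probability $1-o(1)$ some single seed infects $\Omega(n/\log^{10}n)$ vertices.
\end{theorem}

In these graphs every influence is at most $\sqrt n+1$, and Theorem \ref{thm:second} is tight up to a polylogarithmic factor. They also show that the factor $1/2$ in Theorem \ref{thm:halfvol} cannot be replaced by $1$. Indeed, for $s=n^{-0.6}$ and $\varepsilon=n^{-0.2}$ the budget pays for one seed, while $\rho(s)\ge1-s(d+1)=1-O(n^{-0.1})$.

The construction is a hierarchical lattice in the style of Dyson \cite{D69}. Let $J$ be large, and put
$$T=2^J,\qquad\eta=\frac1{100J},\qquad N=2\cdot10^5J^2T.$$
Take $T$ cliques of size $N$, labelled by $\{0,1\}^J$. Their edges have {\it type} $0$. For $1\le j\le J$, two cliques are {\it $j$-partners} if the last coordinate in which their labels differ is $j$. Split each clique into $2^{j-1}$ equal parts, one for each of its $j$-partners. Join the corresponding parts of each pair of $j$-partners by a bipartite graph that is regular of degree $\eta2^{-j}N$. These edges have type $j$. The resulting graph $G_J$ is $d$-regular with $N\le d\le2N$.

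For a vertex $s$, let $B_j(s)$ be the union of the $2^j$ cliques whose labels agree with that of $s$ beyond coordinate $j$. Let $A_j(s)$ be the set infected by the seed $s$ when only vertices of $B_j(s)$ may be infected. Define the events
$$F_j(s)=\{|A_j(s)|\ge\eta4^j/4\},\qquad F(s)=\bigcap_{j=0}^JF_j(s).$$

\begin{lemma}\label{lem:first} (Growth lemma)
For every vertex $s$ of $G_J$,
\begin{enumerate}
\item[(1)] $\Pr[F_j(s)]\le16\eta^{-2}2^{-j}$ for $0\le j<J$, and
\item[(2)] $\Pr[F(s)]\ge1/(8T)$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:first} concerns one fixed seed, and we prove it with pointers in Appendix B. To compare different seeds we must return to the thresholds.

\begin{proof} (Proof of Theorem \ref{thm:one})
Choose one vertex in each clique, and let $Z$ count the chosen vertices $s$ for which $F(s)$ holds. Then $\E Z\ge1/8$.

Let $s\ne s'$ be chosen vertices, and let $j<J$ be the largest index with $B_j(s)\ne B_j(s')$. Explore the cascade of $\{s,s'\}$, first exhausting the tests inside $B_j(s)$ and then those inside $B_j(s')$. At that moment the martingale of Lemma \ref{lem:explore} equals $X_s+X_{s'}$, the sum of the contributions of the two blocks. The pair $(X_s,F_j(s))$ depends only on the thresholds in $B_j(s)$, so it is independent of $(X_{s'},F_j(s'))$. Also $\E X_s=\E X_{s'}=d+1$.

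On $F(s)$ the full cascade has at least $\eta T^2/4$ vertices. Its conditional expected size is at most $X_s+X_{s'}$. By Markov's inequality and Lemma \ref{lem:first}(1),
\begin{align*}
\Pr[F(s)\cap F(s')]&\le\frac4{\eta T^2}\,\E\big[(X_s+X_{s'})\mathbf 1_{F_j(s)}\mathbf 1_{F_j(s')}\big]\\
&\le\frac{8(d+1)}{\eta T^2}\cdot\frac{16}{\eta^22^j}=O\Big(\frac{J^5}{2^jT}\Big).
\end{align*}
There are $2^jT$ ordered pairs for each $j$. So $\E Z^2\le\E Z+O(J^6)$, and Lemma A.3 gives $\Pr[Z>0]=\Omega(J^{-6})$.

Now take $J^7$ disjoint copies of $G_J$. Then $n=\Theta(J^9T^2)$, $\log n=\Theta(J)$ and $d\le\sqrt n$. With probability $1-e^{-\Omega(J)}$, some copy has a seed that infects at least $\eta T^2/4=\Omega(n/\log^{10}n)$ vertices.
\end{proof}

\section{Conclusions and Discussion}\label{sec:con}

In the random threshold model, resistance to large strategic cascades is governed by how soon a random walk closes a loop. The cascade resistance gives the expected cost of a total failure within a factor of $4$ on every graph. The halving law bounds what a strategic attacker gains over random errors and over the greedy attack. For sparse networks, security is decided by the attack on the highest degrees, and the security index does not determine it. These conclusions concern uniformly random thresholds, and we make no claim about other models of virus spreading.

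Two questions remain. The first is the best constant in Theorem \ref{thm:res}. The second is whether, without any assumption of sparsity, a network must be secure when every fixed seed set of polylogarithmic size infects $o(n)$ vertices in expectation. We have not settled this even for regular graphs of degree about $\sqrt n$. For those, Theorem \ref{thm:halfsize} bounds the expected infected fraction by $1/2+o(1)$, and Theorem \ref{thm:one} shows that it can be as large as $\Omega(\log^{-10}n)$.

\section*{Appendix A: Probabilistic Tools}

\noindent{\bf Lemma A.1} (Harris's inequality, \cite{H60}) {\it If two events are both decreasing in a finite family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.}

\medskip\noindent{\bf Lemma A.2} (Hoeffding's inequality, \cite{H63}) {\it Let $Y_i$ be independent with mean $0$ and $|Y_i|\le c_i$. For any $\sigma$-field $\mathcal F$ and any $y>0$,}
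$$\Pr\Big[\E\Big[\sum_iY_i\,\Big|\,\mathcal F\Big]\ge y\Big]\le\exp\Big(-\frac{y^2}{2\sum_ic_i^2}\Big).$$
This form follows from Hoeffding's bound $\E e^{\mu\sum_iY_i}\le e^{\mu^2\sum_ic_i^2/2}$, since by Jensen's inequality a conditional expectation does not increase the exponential moment.

\medskip\noindent{\bf Lemma A.3} (Second moment method) {\it For a random variable $Z\ge0$ and an event $F$, $\Pr[F]\cdot\E Z^2\ge(\E[Z\mathbf 1_F])^2$. In particular $\Pr[Z>0]\cdot\E Z^2\ge(\E Z)^2$.}

\section*{Appendix B: Proof of Lemma \ref{lem:first}}

The types of the steps of a random walk on $G_J$ are independent. Type $0$ has probability at least $1/2$, and type $j\ge1$ has probability between $\eta2^{-j-1}$ and $\eta2^{-j}$. So for $j<J$, a step from $B_j(s)$ leaves it with probability between $\eta2^{-j-2}$ and $\eta2^{-j}$.

We first show that the transition matrix $P$ satisfies
\begin{equation}\label{eq:green}
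\Lambda:=\sum_{t=1}^{2T}\max_{u,v}P^t(u,v)\le\frac1{10T}.
\end{equation}
Let $P_j$ be the doubly stochastic matrix of a step of type $j$. For $j\ge1$, a step of type $0$ followed by one of type $j$ reaches a given clique with probability at most $2^{1-j}N/(N-1)$. So all entries of $P_0P_jP_0$ are at most $2^{2-j}/N$. All entries of $P$ are at most $1/N$. Such bounds are preserved under multiplication by doubly stochastic matrices.

Form $\lfloor(t-1)/3\rfloor$ disjoint consecutive triples among the steps $2,\dots,t$, and condition on their types. Let $j^*$ be the largest $j\ge1$ for which some triple has types $(0,j,0)$, or $0$ if there is none. A given triple has these types with probability at least $q_j=\eta2^{-j-3}$. Therefore
$$P^t(u,v)\le\frac4N\,\E2^{-j^*}\le\frac4N\Big(2^{-J}+\sum_{j=1}^J2^{1-j}(1-q_j)^{\lfloor(t-1)/3\rfloor}\Big).$$
Summing over $t$ gives $\Lambda\le\frac4N(2+48J/\eta)\le2\cdot10^4J^2/N$, which is (\ref{eq:green}).

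By Lemma \ref{lem:explore}(1) we may work with pointers. Call a path $(\gamma_0,\dots,\gamma_\ell)$ of distinct vertices {\it live} if $p(\gamma_i)=\gamma_{i-1}$ for all $i\ge1$. This has probability $d^{-\ell}$, which is also the probability that a random walk from $\gamma_0$ follows the path. The set $A_j(s)$ consists of the endpoints of the live paths from $s$ inside $B_j(s)$.

\medskip
For (1). The expected number of such paths of length $\ell$ is at most $(1-\eta2^{-j-2})^\ell$. So $\E|A_j(s)|\le2^{j+2}/\eta$, and Markov's inequality gives (1).

\medskip
For (2). We count pairs of paths as in the tree graph bounds of \cite{AN84}. Let $M$ be the number of live paths of length $T$ from $s$. Two such paths coincide up to their last common vertex, because each vertex has one pointer. For each length of the common part, the expected number of pairs is at most $1$. Hence $\E M^2\le T+1$. By Lemma A.3 it suffices to show that
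\begin{equation}\label{eq:spine}
\E[M\mathbf 1_{F(s)}]\ge1/2.
\end{equation}

Put $\ell_j=\lfloor\eta2^j\rfloor$, and let $\gamma$ be a walk of length $T$ from $s$. A {\it $j$-branch} of $\gamma$ consists of an index $1\le i\le2^j$ and a path in $B_j(s)$, of length between $1$ and $\ell_j$, that starts at $\gamma_i$ and is otherwise disjoint from $\gamma$. Let $\mu_j(\gamma)$ be the sum of $d^{-\mathrm{length}}$ over the $j$-branches, so that $\mu_j(\gamma)\le2^j\ell_j$. Call $\gamma$ {\it good} if
\begin{enumerate}
\item[(a)] its vertices are distinct,
\item[(b)] for every $j$, its first $2^j$ steps stay in $B_j(s)$, and
\item[(c)] $\mu_j(\gamma)\ge2^j\ell_j/2$ for $1\le j\le J$.
\end{enumerate}
For a random walk $\gamma$, (a) fails with probability at most $T\Lambda\le0.1$, and (b) fails with probability at most $J\eta=0.01$.

For (c), fix $i\le2^j$ and $\ell\le\ell_j$, and run an independent walk of length $\ell$ from $\gamma_i$. It fails to lie in $B_j(s)$ with probability at most $(2^j+\ell)\eta2^{-j}\le2\eta$. It repeats a vertex with probability at most $\ell\Lambda$. By the Markov property and the symmetry of $P$, its $t$-th vertex equals $\gamma_{i'}$ with probability at most $\max_{u}P^{t+|i-i'|}(u,u)$. So it returns to $\gamma$ with probability at most $2\ell\Lambda$. In all, it fails to be a branch with probability at most $2\eta+3\ell\Lambda\le3\eta$. Thus $\E[2^j\ell_j-\mu_j(\gamma)]\le3\eta2^j\ell_j$. By Markov's inequality, (c) fails with probability at most $6\eta J=0.06$. So $\gamma$ is good with probability at least $0.8$.

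Fix a good $\gamma$ and condition on its being live. The pointers outside $\gamma$ are still independent and uniform. Let $Y_j$ count the live $j$-branches, so that $\E Y_j=\mu_j(\gamma)$. Branches with no common vertex outside $\gamma$ are live independently. Two live branches with such a common vertex consist of a common initial part and two disjoint continuations. There are $2^j$ choices of the starting index and at most $\ell_j^3$ choices of the three lengths, and each choice contributes at most $1$ to the expected number of pairs. Hence $\mathrm{Var}(Y_j)\le2^j\ell_j^3$.

If $\ell_j\ge1$, Chebyshev's inequality gives $\Pr[Y_j<2^j\ell_j/4]\le16\ell_j/2^j\le16\eta$. So with probability at least $1-16\eta J=0.84$, we have $Y_j\ge2^j\ell_j/4$ for all $j$. Distinct live branches have distinct endpoints outside $\gamma$. These endpoints lie in $A_j(s)$, as do $\gamma_1,\dots,\gamma_{2^j}$. Therefore
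$$|A_j(s)|\ge2^j+2^j\ell_j/4\ge\eta4^j/4\quad\text{for all }j,$$
which is the event $F(s)$. Summing over the good paths gives $\E[M\mathbf 1_{F(s)}]\ge0.8\cdot0.84$. This proves (\ref{eq:spine}) and the lemma. \qed

\end{document}
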